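# A short proof of a corrected convergence theorem for stochastic approximation under irregular conditions

Claude

*Autonomous unpublished manuscript*

We consider the convergence theorem of Zhang and Liang (2008) for stochastic approximation (SA) with irregular estimating functions. The theorem is false as printed: for every admissible gain sequence, we construct a continuously differentiable objective function on $\mathbb R^4$ for which the iterates are bounded and have a non-stationary limit point. We give a short, elementary proof of the theorem with two repairs, neither of which can be omitted. The set containing the iterates must be compact, and the stationary values of the objective function on that set must contain no interval. The proof rests on one first-order expansion at a limit point and uses no differential equation. The condition on stationary values holds automatically for exponential power mixture likelihoods.

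*Keywords and Phrases:* stochastic approximation algorithm, estimating equations, weak Sard condition, exponential power mixture models.

## 1 Introduction

Let $X_1,\ldots,X_N$ be observations in $\mathbb R^p$, and suppose that a parameter $\theta\in\Theta\subset\mathbb R^d$ is to be estimated by solving

$$h(\theta):=\frac1N\sum_{i=1}^N H(\theta,X_i)=0, \tag{1}$$

where $-h$ is a generalized gradient of an objective function $v$. The stochastic approximation (SA) method of Robbins and Monro (1951) needs no derivative of $H$, so it is a natural choice when $H$ is irregular. Theorem 1 of Zhang and Liang (2008) asserts that the SA iterates approach the roots of (1), provided they stay in a closed set on which $h$ is continuous and $v$ is differentiable.

Related theorems usually assume a *weak Sard condition*, namely that the values of $v$ at the roots contain no interval. Their proofs follow two routes. The first shows that interpolated iterates approximate solutions of a differential equation or inclusion, and then studies those solutions. See Benaïm (1996), Majewski, Miasojedow and Moulines (2018) and Davis *et al.* (2020). Zhang and Liang also take this route. The second works directly with the iterates, combining a local descent estimate with a study of level crossings. See Nurminskii (1979), Ermoliev and Norkin (1998), Chen (2002, Chapter 2) and Fort *et al.* (2016, Proposition 4.6).

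Our proof follows the second route, and the use of convergent subsequences and level crossings is taken from that literature. The simplification is to pass to the limit in the iterates *before* expanding $v$. The definition of the derivative at one point then gives a single formula, from which all the conclusions follow.

The theorem of Zhang and Liang cannot be proved exactly as printed. It has no Sard condition, and we show that it fails without one, even for bounded iterates. Its closed set must also be taken compact. With compactness alone we prove that a subsequence of the iterates converges to a root. With the weak Sard condition as well, we obtain their full conclusion, under no further smoothness or noise assumption.

Section 2 describes the algorithm and the conditions. Section 3 contains the convergence theorem and its proof. The counterexample is built in section 4. Section 5 checks the added condition for exponential power mixtures, and section 6 compares the proof with earlier ones.

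## 2 The stochastic approximation algorithm and its conditions

Let $Z_1,Z_2,\ldots$ be drawn independently and uniformly from the $N$ observations. Starting at $\theta_0\in\Theta$, the algorithm is

$$\theta_{n+1}=\theta_n+\gamma_nH(\theta_n,Z_{n+1})=\theta_n+\gamma_n\{h(\theta_n)+b_{n+1}\}, \tag{2}$$

where the gains $\gamma_n$ are deterministic and $b_{n+1}=H(\theta_n,Z_{n+1})-h(\theta_n)$. Thus $E[b_{n+1}\mid Z_1,\ldots,Z_n]=0$.

Write $E_*=\{\theta\in\Theta:h(\theta)=0\}$, and let $d(\theta,E_*)$ be the Euclidean distance from $\theta$ to $E_*$. Let $\Theta_0$ be the set of points at which $h$ is discontinuous or $v$ is not differentiable. As in Zhang and Liang (2008), the generalized gradient $\partial v(\theta)$ is $\{\nabla v(\theta)\}$ wherever $v$ is differentiable. Elsewhere it is the closed convex hull of the limits of nearby gradients. Their conditions are as follows.

**B1.** $\gamma_n>0$, $\sum_n\gamma_n=\infty$, $\sum_n\gamma_n^2<\infty$ and $\sup_nE\|b_{n+1}\|^2<\infty$.

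**B2.** $v$ is continuous with finite generalized gradient, $-h(\theta)\in\partial v(\theta)$ on $\Theta$, and $\inf_Q\|h\|>0$ for every compact $Q\subset\Theta-E_*$.

From B2 we use only that $\nabla v=-h$ on $\Theta-\Theta_0$. The weak Sard condition is needed in the following form.

**B3.** For every compact $D\subset\Theta-\Theta_0$, the set $v(E_*\cap D)$ contains no non-empty open interval.

Let $\Xi$ be the event that all the $\theta_n$ lie in some compact set $D\subset\Theta-\Theta_0$, which may depend on the outcome.

Zhang and Liang write "closed" in defining $\Xi$, but they use compactness in their proof, and it is indispensable. To see this, take $v(\theta)=e^{-\theta^2}$ on $\mathbb R$, $H=h=-v'$ and $\theta_0=1$. Conditions B1–B3 hold for any admissible gains. The iterates increase, so they stay in the closed set $[1,\infty)$, whereas $E_*=\{0\}$.

## 3 A short proof of convergence for the SA algorithm

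THEOREM 1. *Assume B1–B2, and put $\underline v=\liminf_n v(\theta_n)$ and $\overline v=\limsup_n v(\theta_n)$. Almost surely on $\Xi$, with $D$ as in the definition of $\Xi$:*

*(i) every limit point $x$ of $\{\theta_n\}$ with $v(x)=\underline v$ belongs to $E_*$, and in particular $\liminf_n d(\theta_n,E_*)=0$;*

*(ii) every $c$ with $\underline v<c<\overline v$ belongs to $v(E_*\cap D)$.*

*If B3 also holds, then*

$$\lim_{n\to\infty}d(\theta_n,E_*)=0\quad\text{almost surely on }\Xi .$$

*Proof.* By B1, the partial sums of $\sum_k\gamma_kb_{k+1}$ form an $L^2$-bounded martingale, so they converge almost surely. Fix an outcome in $\Xi$ for which they converge. Put $t_n=\sum_{k<n}\gamma_k$ and $M=1+\max_D\|h\|$. Summing (2) gives, as $n\to\infty$ and uniformly in $m\ge n$,

$$\theta_m-\theta_n=\sum_{k=n}^{m-1}\gamma_kh(\theta_k)+o(1),\qquad \|\theta_m-\theta_n\|\le M(t_m-t_n)+o(1). \tag{3}$$

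For $\delta>0$, let $m(n,\delta)$ be the first index $m$ with $t_m\ge t_n+\delta$. We claim that if $n_j\to\infty$ and $\theta_{n_j}\to x$, then

$$\limsup_{j\to\infty}v(\theta_{m(n_j,\delta)})=v(x)-\delta\|h(x)\|^2+o(\delta)\quad\text{as }\delta\downarrow0. \tag{4}$$

Fix $\delta$ and write $m_j=m(n_j,\delta)$. Since $\gamma_n\to0$, we have $t_{m_j}-t_{n_j}\to\delta$. Hence, by (3),

$$\theta_{m_j}-x-\delta h(x)=\sum_{k=n_j}^{m_j-1}\gamma_k\{h(\theta_k)-h(x)\}+o(1)\quad\text{as }j\to\infty,$$

and for large $j$ all the $\theta_k$ in this sum lie within $2M\delta$ of $x$. By compactness, the left side of (4) equals $v(x_\delta)$ for some limit point $x_\delta\in D$ of $\{\theta_{m_j}\}$. Since $h$ is continuous at $x$,

$$\|x_\delta-x-\delta h(x)\|\le\delta\sup\{\|h(u)-h(x)\|:u\in D,\ \|u-x\|\le2M\delta\}=o(\delta).$$

As $v$ is differentiable at $x$ with gradient $-h(x)$, this proves (4).

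By (4), *$h(x)=0$ whenever the left side of (4) is at least $v(x)$ for all small $\delta$.* This is the case if $v(x)=\underline v$. Such a limit point exists by compactness, so (i) follows.

For (ii), choose $p_j\to\infty$ with $\theta_{p_j}\to y$ and $v(y)=\overline v$. Let $n_j$ be the last index before $p_j$ at which $v(\theta_n)\le c$. Since $\underline v<c<v(y)$, this index exists for large $j$, tends to infinity, and eventually satisfies

$$v(\theta_{n_j})\le c<v(\theta_k),\qquad n_j<k\le p_j. \tag{5}$$

Pass to a subsequence along which $\theta_{n_j}\to x$. By (3), $\theta_{n_j+1}\to x$ too, so (5) gives $v(x)=c$. In particular $x\ne y$. If $0<\delta<\|x-y\|/M$, then (3) gives $t_{p_j}-t_{n_j}>\delta$ for large $j$, and hence $n_j<m(n_j,\delta)\le p_j$. By (5), the left side of (4) is at least $c=v(x)$. Thus $x\in E_*\cap D$, proving (ii).

Under B3, (ii) forces $\underline v=\overline v$. Then (i) applies to every limit point, and $d(\theta_n,E_*)\to0$ by compactness. □

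## 4 Failure of convergence without condition B3

The proof in Zhang and Liang (2008) argues that the limit points of a limiting solution of $\dot\theta=h(\theta)$ are roots. It then passes to the whole sequence $\{\theta_n\}$ by referring to Chen (2002). We show that B1–B2 do not justify this last step.

We use the theorem of Whitney (1935) that there exist $W\in C^1(\mathbb R^2)$ and a compact arc $A$ such that $\nabla W=0$ on $A$ but $W$ is not constant on $A$. The plan is to climb along such an arc, descend through non-stationary points, and adjust the function near each iterate. This plan is due to Ríos-Zertuche (2022), who carried it out for a nonsmooth Lipschitz function. Here the function must be differentiable at the limit points as well, so that the iterates belong to $\Xi$.

THEOREM 2. *Let $\gamma_n>0$, $\sum_n\gamma_n=\infty$ and $\sum_n\gamma_n^2<\infty$. There exist a compactly supported $v\in C^1(\mathbb R^4)$ and a point $\theta_0$ such that the sequence $\theta_{n+1}=\theta_n-\gamma_n\nabla v(\theta_n)$ is bounded and has a limit point $\theta_*$ with $\nabla v(\theta_*)\neq0$.*

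*Proof.* After an affine change of the values of $W$, there are $a_+,a_-\in A$ with $W(a_\pm)=\pm1$. For $(u,z)\in\mathbb R^2\times\mathbb R$, put

$$V(u,z)=W(u)\sin z,\qquad\text{so that}\qquad\nabla V=(\sin z\,\nabla W(u),\ W(u)\cos z).$$

We first construct a curve that nearly follows $-\nabla V$. For $j\ge1$, the open set $\{u:d(u,A)<1,\ \|\nabla W(u)\|<1/j\}$ contains the connected set $A$. It therefore contains a polygonal path $P_j$ from $a_+$ to $a_-$. Define the $j$th loop, from $(a_+,\pi/2)$ back to itself, in four stages:

1. With $u=a_+$, follow $\dot z=-\cos z-1/j$ until $z=-\pi/2$.
2. With $z=-\pi/2$, move $u$ along $P_j$ to $a_-$ at speed $1/j$.
3. With $u=a_-$, follow $\dot z=\cos z+1/j$ until $z=\pi/2$.
4. With $z=\pi/2$, move $u$ back along $P_j$ at speed $1/j$.

In each stage the speed is at most 2, and the velocity differs from $-\nabla V$ by at most $2/j$. Each loop takes a finite time, which is at least $\pi$. Running the loops in succession gives a bounded, Lipschitz, piecewise $C^1$ curve $\xi:[0,\infty)\to\mathbb R^3$. It visits $(a_+,0)$ at arbitrarily late times and, away from its corners, satisfies

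$$\dot\xi(t)+\nabla V(\xi(t))\to0\quad\text{as }t\to\infty. \tag{6}$$

Next we sample the curve, adding a coordinate to keep the sampled points apart. With $t_n=\sum_{k<n}\gamma_k$, set

$$\theta_n=\Big(\xi(t_n),\ \sum_{k\ge n}\gamma_k^2\Big)\in\mathbb R^4,\qquad e_n=\frac{\theta_{n+1}-\theta_n}{\gamma_n}+\nabla V(\theta_n),$$

where $V$ is regarded as constant in the fourth coordinate. The sequence $\{\theta_n\}$ is bounded. Since $t_n\to\infty$ and $\gamma_n\to0$, it has $\theta_*=(a_+,0,0)$ as a limit point. The fourth coordinate of $e_n$ is $-\gamma_n$, and the first three form the vector

$$\frac1{\gamma_n}\int_{t_n}^{t_{n+1}}\{\dot\xi(t)+\nabla V(\xi(t_n))\}\,\mathrm dt .$$

By (6) and the uniform continuity of $t\mapsto\nabla V(\xi(t))$, we have $e_n\to0$.

Finally we absorb the errors $e_n$ into the objective function. The fourth coordinates of the $\theta_n$ decrease strictly, so the $\theta_n$ are the centres of pairwise disjoint closed balls with radii $0<r_n\le1$. Take a smooth function $\chi$ supported in the unit ball with $\chi(0)=1$, and put

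$$w_n(\theta)=\langle e_n,\theta-\theta_n\rangle\,\chi\Big(\frac{\theta-\theta_n}{r_n}\Big).$$

Then $\nabla w_n(\theta_n)=e_n$ and $|w_n|+\|\nabla w_n\|\le C\|e_n\|$, where $C$ depends only on $\chi$. The supports are disjoint and $e_n\to0$, so $\sum_nw_n$ and $\sum_n\nabla w_n$ converge uniformly. Hence $v=V-\sum_nw_n$ is $C^1$, and

$$\nabla v(\theta_n)=\nabla V(\theta_n)-e_n=-\frac{\theta_{n+1}-\theta_n}{\gamma_n}.$$

This is the required recursion. Taking limits along a subsequence converging to $\theta_*$ gives $\nabla v(\theta_*)=\nabla V(\theta_*)=(0,0,1,0)$. To obtain compact support, multiply $v$ by a smooth cut-off that equals 1 near the closure of $\{\theta_n\}$. □

To put this example in the form (2), take $\Theta=\mathbb R^4$ and $H=h=-\nabla v$. Then $H$ is bounded and continuous, $b_n=0$ and $\Theta_0$ is empty. Conditions B1–B2 hold, and $\Xi$ has probability one. However, $E_*$ is closed and does not contain $\theta_*$, so $\limsup_nd(\theta_n,E_*)>0$.

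Requiring $H$ to be non-additive in the noise does not help. Take two observations $X_1=1$ and $X_2=-1$, and set $H(\theta,x)=h(\theta)+xq(\theta)$. Here $q$ is any bounded, continuous, non-constant vector field that vanishes at every $\theta_n$. The function $h$ and the iterates are unchanged.

## 5 Exponential power mixture model estimation

Zhang and Liang apply their theorem to $v(\theta)=-N^{-1}\sum_i\log f(X_i\mid\theta)$, where

$$f(x\mid\theta)=\sum_{k=1}^K\omega_k\,\frac{\beta_k\Gamma(p/2)}{2\pi^{p/2}\lambda_k^p\,\Gamma(p/\beta_k)}\exp\Big\{-\Big(\frac{\|x-\mu_k\|}{\lambda_k}\Big)^{\beta_k}\Big\}.$$

The parameter $\theta\in\mathbb R^d$ consists of $\mu_k$, $\log\lambda_k$ and $\log\beta_k$ for $k\le K$, and $\log(\omega_k/\omega_K)$ for $k<K$. For this model B3 is no restriction.

COROLLARY 1. *For this objective function, B2 implies B3. Hence, under B1–B2, $d(\theta_n,E_*)\to0$ almost surely on $\Xi$.*

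*Proof.* Partition $\mathbb R^d$ into finitely many sets $S$ by specifying, for each $k$, either the data point that $\mu_k$ equals or that it equals none of them. Each $S$ is an open subset of an affine subspace. On $S$, each distance $\|X_i-\mu_k\|$ is either identically zero or never zero, so the restriction $v|_S$ is $C^\infty$.

By the theorem of Sard (1942), the critical values of a $C^\infty$ real function on an open subset of a Euclidean space have Lebesgue measure zero. At a point of $E_*-\Theta_0$ we have $\nabla v=0$, so the point is critical for the restriction of $v$ to the set $S$ containing it. Therefore $v(E_*-\Theta_0)$ has measure zero, and B3 holds. □

## 6 Discussion

The proof of Theorem 1 uses the convergence of an $L^2$-bounded martingale, sequential compactness in $\mathbb R^d$ and the definition of the derivative. Unlike the arguments of Zhang and Liang (2008) and Davis *et al.* (2020), it needs no interpolated process, Arzelà–Ascoli theorem, limiting trajectory or chain rule along curves. Unlike the direct argument of Fort *et al.* (2016), it needs no auxiliary sequence with the noise removed and no descent estimate uniform over a compact set. The weak smoothness assumption causes no extra work, because $v$ is evaluated only on $D$ and is never required to be $C^1$ or Lipschitz near $D$.

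The form of conclusions (i) and (ii) is not new. Majewski *et al.* (2018, Theorem 3.5 and its proof) obtain it by differential inclusions for locally Lipschitz regular Lyapunov functions. That paper and Davis *et al.* (2020) also allow non-differentiability at limit points, which the event $\Xi$ excludes and our proof does not cover.

When the gradient is locally Lipschitz, a Sard condition can be avoided under suitable noise assumptions (Fort *et al.*, 2016, Proposition 4.6). Theorem 2 shows that this is no longer so, already in dimension four, when the gradient is merely continuous.
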